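\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{tcolorbox}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\polylog}{\operatorname{polylog}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Replicable Composition by Conditioning on Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicability asks that two runs of an algorithm, sharing their random bits but reading independent samples, usually return the same answer. Banihashem, Bateni, Esfandiari, Goudarzi, and Hajiaghayi (2026) proved that $k$ problems with replicable sample complexities $n_1,\dots,n_k$ can be solved together, $\rho$-replicably, from $\widetilde O(\rho^{-2}\sum_i n_i)$ samples. Their proof uses a conversion from replicability to perfect generalization and a martingale composition theorem for the latter notion.

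We give a short proof from first principles that needs neither ingredient. We run each algorithm on two random blocks of the data with a common seed and condition on the two answers being equal. One variance computation shows that the law of the common answer is stable in Hellinger distance, and correlated sampling from the product of these laws finishes the proof. The argument also improves the bounds. It uses $\lceil\rho^{-2}\sum_i n_i\rceil$ samples, with no logarithmic factors. If each algorithm fails with probability $\beta_0$, the composition fails with probability at most $2k\beta_0$, in place of $\widetilde O(k\sqrt{\beta_0})$.
\end{abstract}

\section{Introduction}

\emph{Replicability}, as defined by Impagliazzo, Lei, Pitassi, and Sorrell~\cite{ILPS22}, formalizes the expectation that repeating a study on new data should lead to the same conclusion. A study often answers many questions from one dataset, so it is important to know the cost of making all the answers replicate at once. If each of $k$ problems needs $n$ samples, then lowering every replicability parameter by a factor of $k$ and taking a union bound costs $\widetilde O(nk^2)$ samples. Bun et al.~\cite{BGH23} asked whether $\widetilde O(nk)$ is enough. Banihashem et al.~\cite{BBE26} showed that it is, provided the problems are fixed in advance.

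\paragraph{Connection to differential privacy.}
The proof in~\cite{BBE26}, which to our knowledge is the only one available, is built from the tools of differential privacy. It first makes each algorithm \emph{perfectly generalizing} (PG), using a theorem of~\cite{BGH23} based on the exponential mechanism. It then proves an analogue of advanced composition~\cite{DRV10} for PG algorithms, by applying Azuma's inequality to truncated log-likelihood ratios while tracking several kinds of bad events. Finally it converts back to replicability. The statement being proved concerns only the probability that two outputs are equal, which suggests the following question.

\begin{center}
\begin{tcolorbox}[colback=gray!5,colframe=black!20]
\textbf{Question.} Does linear composition follow directly from the definition of replicability, without high-probability control of likelihood ratios?
\end{tcolorbox}
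\end{center}

We show that it does. Our contributions are the following.
\begin{itemize}
\item We prove the composition theorem of~\cite{BBE26} using the variance of a binomial, the Cauchy--Schwarz inequality, and rejection sampling. The proof invokes no earlier theorem on replicability or privacy, and no tail bound.
\item The same proof removes all logarithmic factors from the sample complexity and brings the failure probability within a factor of two of the union bound.
\end{itemize}

\section{Our Results}

We prove the following statement; the terminology is recalled in Section~\ref{sec:prelim}.

\begin{theorem}[Main Theorem]\label{thm:main}
For $i\in[k]$, let $\cA_i$ be a $0.0001$-replicable algorithm with finite output space that solves the statistical problem $\cT_i$ from $n_i$ samples with failure probability at most $\beta_0$. For every $\rho\in(0,1]$, the composed problem $\cT^*=(\cT_1,\dots,\cT_k)$ has a $\rho$-replicable algorithm with sample complexity $n$ and failure probability at most $\beta$, where
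\[
n=\left\lceil\frac{\sum_j n_j}{\rho^2}\right\rceil,\qquad \beta=2k\beta_0 .
\]
\end{theorem}

This implies Theorem~1 of~\cite{BBE26}, which under the same hypotheses gives
\[
n=O\Bigl(\frac{\sum_j n_j}{\rho^2}\polylog\frac{k}{\rho\beta_0}\Bigr),\qquad
\beta=O\Bigl(k\sqrt{\beta_0}\log\frac{k}{\rho\beta_0}\Bigr).
\]
Both theorems concern sample complexity only. Both constructions apply correlated sampling to an exact output distribution on the product of the output spaces, and neither is claimed to be computationally efficient.

\paragraph{Why Hellinger distance is enough.}
Correlated sampling makes an algorithm replicable as soon as its output law, conditioned on the sample, is on average close in $\ell_1$ to a law that depends only on the population. For product laws, the $\ell_1$ distance is controlled by the sum of the \emph{squared} Hellinger distances of the factors. Suppose that $m$ blocks of $n_i$ samples make the expected squared Hellinger distance of the $i$-th factor $O(1/m)$. A sample of size $n$ contains about $n/n_i$ such blocks, so the sum is $O(\sum_i n_i/n)$, which is the bound we want. The whole task is therefore to achieve the rate $1/m$ for a single algorithm.

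\paragraph{Why plain averaging fails.}
Running the algorithm on a random block does not achieve this rate. Consider an algorithm that prints its entire input on a $0.0001$ fraction of its seeds and prints $0$ otherwise. Under the uniform distribution on a huge domain, its output law on a random block puts mass $0.0001$ on answers that another sample will almost never produce. Using more blocks only splits this mass into more pieces.

\paragraph{Our approach.}
We run the algorithm on \emph{two} random blocks with the same seed and condition on agreement. This squares the empirical frequency of each answer under each seed. In the example, $m$ pieces of size $1/m$ now have total weight $1/m$. In general, squaring cancels the square root in the definition of Hellinger distance. What remains is the Euclidean error of an empirical distribution, whose mean square is at most $1/m$ however many answers there are. Replicability says precisely that the event on which we condition is likely, so normalizing costs only a constant factor.

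\subsection*{Organization}
Section~\ref{sec:related} reviews earlier work and the sources of our techniques, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, with the single-algorithm step in Section~\ref{sec:agree}. Section~\ref{sec:omitted} proves the two standard lemmas that we use.

\section{Related Work}\label{sec:related}

\paragraph{Replication.}
Correlated sampling goes back to~\cite{Bro97,KT02,Hol07}. Its use for turning closeness of output laws into equality of outputs is standard in the study of replicability~\cite{GKM21,BGH23,KKMV23}. Recently, Zhang~\cite{Zha26} combined it with a Hellinger analysis of normalized weight vectors to obtain sharp bounds for replicable realizable learning of finite classes. The weights there come from the empirical errors of hypotheses.

\paragraph{Composition.}
The closest work is~\cite{BBE26}, whose PG composition theorem extends that of Bassily and Freund~\cite{BF16}. We keep the outline of~\cite{BBE26}: stabilize each algorithm separately, let all of them read the whole sample, and apply correlated sampling once to the joint output. We change the stabilizing transformation and the notion of stability. Nearly linear bounds were known earlier for statistical queries and mean estimation~\cite{KVYZ23,HIK24}. For adaptively chosen problems, \cite{BBE26} show that quadratic dependence on $k$ is necessary.

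\paragraph{Parameter boosting.}
Fixing a seed and counting outputs over many blocks is the starting point of the amplification procedure of~\cite{ILPS22} and of the conversion to perfect generalization in~\cite{BGH23}. The first continues with a replicable heavy-hitters routine and the second with the exponential mechanism, whereas we square the counts. Hopkins and Moran~\cite[Appendix~A]{HM25} amplify a single algorithm starting from any positive agreement probability; our argument also covers that regime (Remark~\ref{rem:weak}).

\paragraph{Parallel repetition.}
The idea of losing $\sqrt k$ rather than $k$ by sampling all coordinates together comes from Raz's counterexample to strong parallel repetition~\cite{Raz08}. We use it in the Hellinger form developed by Barak et al.~\cite{BHH08}. Sampling in proportion to the square of a nonnegative function is also familiar from that literature~\cite{BHH08,KORW08,DS14}. Our observation is that the empirical output frequencies of a replicable algorithm are a suitable function to square.

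\section{Preliminaries}\label{sec:prelim}

\paragraph{Statistical problem.}
A statistical problem $\cT$ with domain $\cX$ and output space $\cY$ assigns to each distribution $D$ on $\cX$ a set $\cT(D)\subseteq\cY$ of valid answers. We write $\cA(S;r)$ for the output of an algorithm on sample $S$ and seed $r$, where the seed is independent of the data. The algorithm solves $\cT$ from $n$ samples with failure probability $\beta$ if $\Pr_{S\sim D^n,\,r}[\cA(S;r)\notin\cT(D)]\le\beta$ for all $D$. Sample sizes are positive integers, and all maps are assumed measurable.

\begin{definition}[Replicability~\cite{ILPS22}]
An algorithm $\cA$ on $n$ samples is $\rho$-replicable if, for every $D$ and independent $S,S'\sim D^n$, we have $\Pr_{S,S',r}[\cA(S;r)\ne\cA(S';r)]\le\rho$.
\end{definition}

\paragraph{Composition of statistical problems.}
If $\cT_1,\dots,\cT_k$ share the domain $\cX$ and have output spaces $\cY_1,\dots,\cY_k$, their composition has output space $\cY^*=\prod_i\cY_i$ and valid answers $\cT^*(D)=\prod_i\cT_i(D)$.

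\paragraph{Hellinger distance.}
We view distributions on a finite set as vectors, take square roots coordinatewise, and write $\norm{\cdot}$ for the Euclidean norm. The Hellinger distance is $H(P,Q)=\lVert\sqrt P-\sqrt Q\rVert$, so that
\begin{equation}\label{eq:hellinger}
H^2(P,Q)=2-2\sum_y\sqrt{P(y)Q(y)}\le 2 .
\end{equation}

\section{Replicable Composition}\label{sec:main}

The proof of Theorem~\ref{thm:main} uses three lemmas. The first is the new step and is proved in Section~\ref{sec:agree}.

\begin{lemma}[Conditioning on agreement]\label{lm:agree}
Let $\cA$ be a $0.0001$-replicable algorithm on $n_0$ samples with finite output space $\cY$, and let $m\ge1$ be an integer. One can assign to each $S\in\cX^{mn_0}$ a distribution $Q_S$ on $\cY$ so that the following holds. For every distribution $D$ on $\cX$ there is a distribution $Q_D$ on $\cY$ such that, for $S\sim D^{mn_0}$,
\begin{enumerate}
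\item[(a)] $\E_S\,H^2(Q_S,Q_D)\le\dfrac1{400m}$, and
\item[(b)] $\E_S\,Q_S(y)\le 2\Pr_{B\sim D^{n_0},\,r}[\cA(B;r)=y]$ for every $y\in\cY$.
\end{enumerate}
\end{lemma}

The other two are standard and are proved in Section~\ref{sec:omitted}.

\begin{lemma}[Product distributions]\label{lm:product}
If $P=P_1\times\dots\times P_k$ and $Q=Q_1\times\dots\times Q_k$ are product distributions on a finite product set, then $\norm{P-Q}_1\le2\bigl(\sum_iH^2(P_i,Q_i)\bigr)^{1/2}$.
\end{lemma}

\begin{lemma}[Correlated sampling~\cite{Bro97,KT02,Hol07}]\label{lm:cs}
For each finite set $\cY$ there are a random seed $\xi$ and a map $\CS$ such that, for all distributions $P,Q$ on $\cY$, the value $\CS(P;\xi)$ has law $P$ and $\Pr_\xi[\CS(P;\xi)\ne\CS(Q;\xi)]\le\norm{P-Q}_1$.
\end{lemma}

The composed algorithm applies Lemma~\ref{lm:agree} to each $\cA_i$ with as many blocks as the sample allows.

\begin{algorithm}[H]
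\caption{The composed algorithm $\cA^*$}\label{alg:main}
\KwIn{a sample $S\in\cX^n$ with $n=\lceil\rho^{-2}\sum_jn_j\rceil$, and a seed $\xi$ for correlated sampling on $\cY^*$}
\For{$i\gets1$ \KwTo $k$}{
$m_i\gets\lfloor n/n_i\rfloor$\;
$Q_{i,S}\gets$ the distribution that Lemma~\ref{lm:agree}, for $\cA_i$ and $m_i$, assigns to the first $m_in_i$ points of $S$\;
}
\Return $\CS(Q^*_S;\xi)$, where $Q^*_S=Q_{1,S}\times\dots\times Q_{k,S}$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} uses the stated number of samples. Since $n\ge n_i$, we have $m_i\ge1$ and $m_i\ge n/(2n_i)$. Fix $D$, let $Q_{i,D}$ be the distributions given by Lemma~\ref{lm:agree}, and let $Q^*_D$ be their product.

\textbf{Replicability.}
Apply Lemma~\ref{lm:product} for each fixed $S$, and then Jensen's inequality and Lemma~\ref{lm:agree}(a):
\[
\E_S\norm{Q^*_S-Q^*_D}_1
\le2\Bigl(\sum_i\E_S\,H^2(Q_{i,S},Q_{i,D})\Bigr)^{1/2}
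\le2\Bigl(\sum_i\frac{2n_i}{400\,n}\Bigr)^{1/2}
\le\frac\rho2 .
\]
The $k$ Hellinger distances depend on the same sample, but this is harmless because we only add their expectations. For independent $S,S'\sim D^n$, Lemma~\ref{lm:cs} and the triangle inequality now give
\[
\Pr_{S,S',\xi}[\cA^*(S;\xi)\ne\cA^*(S';\xi)]
\le\E_{S,S'}\norm{Q^*_S-Q^*_{S'}}_1
\le2\,\E_S\norm{Q^*_S-Q^*_D}_1\le\rho .
\]

\textbf{Failure probability.}
Given $S$, the $i$-th coordinate of the output has law $Q_{i,S}$. Summing Lemma~\ref{lm:agree}(b) over $y\notin\cT_i(D)$ shows that this coordinate is invalid with probability at most $2\beta_0$. A union bound over $i$ gives $2k\beta_0$.
\end{proof}

\subsection{Conditioning on Agreement}\label{sec:agree}

\begin{proof}[Proof of Lemma~\ref{lm:agree}]
Split $S$ into blocks $B_1,\dots,B_m$ of size $n_0$. For a seed $r$ and an answer $y$, define the empirical and true frequencies
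\[
p_S(r,y)=\frac{|\{j:\cA(B_j;r)=y\}|}{m},\qquad
p_D(r,y)=\Pr_{B\sim D^{n_0}}[\cA(B;r)=y],
\]
and define nonnegative vectors $w_S,w_D\in\mathbb R^{\cY}$ by
\[
w_S(y)^2=\E_r\bigl[p_S(r,y)^2\bigr],\qquad w_D(y)^2=\E_r\bigl[p_D(r,y)^2\bigr].
\]
Thus $w_D(y)^2$ is the probability that two runs with a common seed and independent samples both return $y$. Replicability says that
\begin{equation}\label{eq:replic}
\norm{w_D}^2\ge0.9999 .
\end{equation}
Likewise $w_S(y)^2$ is the probability of the same event for two blocks of $S$ drawn with replacement. Set
\begin{equation}\label{eq:defQ}
Q_D(y)=\frac{w_D(y)^2}{\norm{w_D}^2},\qquad
Q_S(y)=\begin{cases}
w_S(y)^2/\norm{w_S}^2&\text{if }\norm{w_S}^2\ge1/2,\\[2pt]
\E_r\,p_S(r,y)&\text{otherwise.}
\end{cases}
\end{equation}
In words, $Q_S$ is the law of the common answer conditioned on agreement, unless agreement has probability below $1/2$, in which case it is the law of one run on a random block. It is determined by $\cA$ and $S$ alone.

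\textbf{Part (a).}
The triangle inequality in $L^2(r)$ gives $(w_S(y)-w_D(y))^2\le\E_r[(p_S(r,y)-p_D(r,y))^2]$ for each $y$. For fixed $r$ and $y$, the count $m\,p_S(r,y)$ is binomial with parameters $m$ and $p_D(r,y)$. Since $\sum_yp_D(r,y)=1$, it follows from~\eqref{eq:replic} that
\begin{equation}\label{eq:variance}
\E_S\norm{w_S-w_D}^2
\le\E_r\sum_y\frac{p_D(r,y)\,(1-p_D(r,y))}{m}
=\frac{1-\norm{w_D}^2}{m}\le\frac{0.0001}{m}.
\end{equation}
As $25\cdot0.0001=1/400$, it remains to check that $H(Q_S,Q_D)\le5\norm{w_S-w_D}$ for every $S$.

If $\norm{w_S}^2\ge1/2$, the triangle inequality through the point $w_S/\norm{w_D}$ gives
\begin{equation}\label{eq:normalize}
H(Q_S,Q_D)=\norm{\frac{w_S}{\norm{w_S}}-\frac{w_D}{\norm{w_D}}}
\le\frac{\bigl|\norm{w_D}-\norm{w_S}\bigr|+\norm{w_S-w_D}}{\norm{w_D}}
\le\frac{2\norm{w_S-w_D}}{\norm{w_D}},
\end{equation}
which suffices by~\eqref{eq:replic}. Otherwise $\norm{w_S-w_D}\ge\sqrt{0.9999}-\sqrt{1/2}>0.29$, while $H(Q_S,Q_D)\le\sqrt2<5\cdot0.29$ by~\eqref{eq:hellinger}.

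\textbf{Part (b).}
Since $0\le p_S\le1$, we have $w_S(y)^2\le\E_r\,p_S(r,y)$. Hence $Q_S(y)\le2\,\E_r\,p_S(r,y)$ in both cases of~\eqref{eq:defQ}. Averaging over $S$ gives $\E_S\,Q_S(y)\le2\,\E_r\,p_D(r,y)=2\Pr_{B,r}[\cA(B;r)=y]$.
\end{proof}

\begin{remark}\label{rem:weak}
The constant $0.0001$ is inessential. Suppose only that each $\cA_i$ is $(1-\nu)$-replicable for some $\nu\in(0,1]$, and replace the threshold $1/2$ in~\eqref{eq:defQ} by $\nu/4$. Then $\norm{w_D}^2\ge\nu$, and~\eqref{eq:variance} gives $\E_S\norm{w_S-w_D}^2\le1/m$. Above the threshold~\eqref{eq:normalize} applies, and below it $\norm{w_S-w_D}\ge\sqrt\nu/2$. Either way $H^2(Q_S,Q_D)\le8\norm{w_S-w_D}^2/\nu$. So Lemma~\ref{lm:agree} holds with the bound $8/(\nu m)$ in (a) and the factor $4/\nu$ in (b). Theorem~\ref{thm:main} then holds, by the same proof, with $n=\lceil256\sum_jn_j/(\nu\rho^2)\rceil$ and $\beta=4k\beta_0/\nu$.
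\end{remark}

\section{Omitted Proofs}\label{sec:omitted}

\subsection{Proof of Lemma~\ref{lm:product}}

\begin{proof}
By Cauchy--Schwarz, $\norm{P-Q}_1\le\lVert\sqrt P-\sqrt Q\rVert\,\lVert\sqrt P+\sqrt Q\rVert\le2H(P,Q)$. Let $c_i=\sum_y\sqrt{P_i(y)Q_i(y)}\in[0,1]$. For product distributions the sum in~\eqref{eq:hellinger} factors, so
\[
H^2(P,Q)=2\Bigl(1-\prod_ic_i\Bigr)\le2\sum_i(1-c_i)=\sum_iH^2(P_i,Q_i).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lm:cs}}

\begin{proof}
Let $\xi$ be a sequence of independent uniform points $(Y_t,U_t)$ of $\cY\times[0,1]$, and let $\CS(P;\xi)=Y_t$ for the first $t$ with $U_t<P(Y_t)$. Each trial accepts the value $y$ with probability $P(y)/|\cY|$. So the procedure stops almost surely and its output has law $P$.

Given $P$ and $Q$, consider the first $t$ with $U_t<\max\{P(Y_t),Q(Y_t)\}$. This point is uniform on the region under $\max\{P,Q\}$. If it also lies under $\min\{P,Q\}$, both procedures stop at $t$ and return $Y_t$. Therefore
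\[
\Pr_\xi[\CS(P;\xi)\ne\CS(Q;\xi)]\le\frac{\sum_y|P(y)-Q(y)|}{\sum_y\max\{P(y),Q(y)\}}\le\norm{P-Q}_1 .\qedhere
\]
\end{proof}

\begin{thebibliography}{KORW08}

\bibitem[BBE$^+$26]{BBE26}
K.~Banihashem, M.~Bateni, H.~Esfandiari, S.~Goudarzi, and M.~Hajiaghayi.
Replicable composition. arXiv:2604.10423, 2026.

\bibitem[BF16]{BF16}
R.~Bassily and Y.~Freund. Typical stability. arXiv preprint, 2016.

\bibitem[BGH$^+$23]{BGH23}
M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell.
Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.

\bibitem[BHH$^+$08]{BHH08}
B.~Barak, M.~Hardt, I.~Haviv, A.~Rao, O.~Regev, and D.~Steurer.
Rounding parallel repetitions of unique games. In \emph{FOCS}, 2008.

\bibitem[Bro97]{Bro97}
A.~Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

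\bibitem[DRV10]{DRV10}
C.~Dwork, G.~Rothblum, and S.~Vadhan. Boosting and differential privacy. In \emph{FOCS}, 2010.

\bibitem[DS14]{DS14}
I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014.

\bibitem[GKM21]{GKM21}
B.~Ghazi, R.~Kumar, and P.~Manurangsi. User-level differentially private learning via correlated sampling. In \emph{NeurIPS}, 2021.

\bibitem[HIK$^+$24]{HIK24}
M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, and C.~Ye. Replicability in high dimensional statistics. In \emph{FOCS}, 2024.

\bibitem[HM25]{HM25}
M.~Hopkins and S.~Moran. The role of randomness in stability. arXiv:2502.08007, 2025.

\bibitem[Hol07]{Hol07}
T.~Holenstein. Parallel repetition: Simplifications and the no-signaling case. In \emph{STOC}, 2007.

\bibitem[ILPS22]{ILPS22}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

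\bibitem[KKMV23]{KKMV23}
A.~Kalavasis, A.~Karbasi, S.~Moran, and G.~Velegkas. Statistical indistinguishability of learning algorithms. In \emph{ICML}, 2023.

\bibitem[KORW08]{KORW08}
G.~Kindler, R.~O'Donnell, A.~Rao, and A.~Wigderson. Spherical cubes and rounding in high dimensions. In \emph{FOCS}, 2008.

\bibitem[KT02]{KT02}
J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \emph{J.~ACM}, 49(5), 2002.

\bibitem[KVYZ23]{KVYZ23}
A.~Karbasi, G.~Velegkas, L.~Yang, and F.~Zhou. Replicability in reinforcement learning. In \emph{NeurIPS}, 2023.

\bibitem[Raz08]{Raz08}
R.~Raz. A counterexample to strong parallel repetition. In \emph{FOCS}, 2008.

\bibitem[Zha26]{Zha26}
G.~Zhang. Strictly replicable realizable learning: Unknown marginals, finite-class interpolation, and the cost of shared randomness. arXiv:2610.26944, 2026.

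\end{thebibliography}

\end{document}
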